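\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\eps}{\varepsilon}
\newcommand{\sL}{\sigma^2_{LHSD}}
\newcommand{\sM}{\sigma^2_{MC}}

\begin{document}
\title{How much dependence can Latin hypercube sampling tolerate?\\
Limit variances for monotone integrands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far a $d$-dimensional copula with continuous density $c$ may depart from independence before Latin hypercube sampling with dependence has a larger limit variance than Monte Carlo sampling for some monotone integrand of bounded variation. The largest $\eps$ for which $|c-1|\le\eps$ rules this out has exact order $(\log d)/\sqrt d$. For fixed $\eps<1/3$ an additional bound on $\|c-1\|_2$ restores the guarantee, and its critical size is $\exp(-\Theta(\sqrt d))$. For $\eps>1/3$ and $d\ge3$ no such bound suffices. For every $\eps<1$ we also find the exact supremum of the variance ratio over all dimensions. All our examples satisfy the dependence conditions in the variance reduction theorem of Aistleitner, Hofer and Tichy, read with a misprint corrected. That theorem therefore fails for general monotone integrands. Under its hypotheses the variance ratio is in fact unbounded in every dimension $d\ge2$.
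\end{abstract}

\section{Introduction}
This article is concerned with the limits of a variance reduction technique for dependent random vectors. For independent inputs, \emph{Latin hypercube sampling} (LHS) comes with a guarantee: if the integrand is monotone in each argument, its variance does not exceed that of the Monte Carlo (MC) estimator \cite{mckay}. \emph{Latin hypercube sampling with dependence} (LHSD), which goes back to \cite{stein}, replaces the random permutations of LHS by the ranks of a sample from a copula $C$. We want to know how much dependence the guarantee can withstand.

Let $U=(U^1,\dots,U^d)$ have distribution $C$, and let $\sM$ and $\sL$ be the limit variances of the two estimators of $\E[f(U)]$ as the sample size tends to infinity. Packham and Schmidt \cite{PS} gave a central limit theorem and a comparison of these variances for $d=2$. Aistleitner, Hofer and Tichy \cite{AHT} proved the central limit theorem in every dimension. Their Theorem~3.3 asserts that
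\begin{equation}\label{goal}
\sL\le\sM
\end{equation}
for non-decreasing $f$ of bounded variation, provided $C$ satisfies two conditions of positive dependence. Their main example, the Farlie--Gumbel--Morgenstern (FGM) copula, has a density within a fixed distance of $1$.

The closest other work is that of Genest and Segers \cite{GS}. They compared the limit covariances of the empirical copula process with estimated and with known marginals, for left-tail decreasing bivariate copulas and for the independence copula in any dimension; see \cite{GMN} for a multivariate extension. Such comparisons give \eqref{goal} for mixtures of indicators of boxes $[0,u]$, which form a small subclass of the monotone functions. Genest and Segers also noted that \eqref{goal} can fail for a negatively dependent copula or a non-monotone integrand, and they expected their comparison to persist in some neighbourhood of independence. We know of no earlier result on the size of such a neighbourhood for monotone integrands.

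Our aim is to determine this size, for copulas with a continuous density $c$ and monotone integrands of bounded variation. Suppose that $|c-1|\le\eps$ and $\|c-1\|_2\le\chi$, where $0<\chi\le\eps\le1$, and put
\begin{equation}\label{tau}
\tau=\frac{\eps\sqrt d}{\log(d\eps/\chi)}.
\end{equation}
We show that \eqref{goal} always holds if $\tau\le(1-3\eps)/2500$, whatever the sign of the dependence. It can fail if $\tau\ge6$, and also if $\eps>1/3$ and $d\ge3$. In particular, the critical radius in the supremum norm has order $(\log d)/\sqrt d$. Beyond this radius we have, for $\eps<1$,
\begin{equation}\label{R}
\sL\le R(\eps)\,\sM,\qquad
R(\eps)=\frac{1-\eps+2\eps^2+\sqrt{(1+\eps)(1-3\eps+4\eps^2)}}{2(1-\eps)},
\end{equation}
and no smaller constant works in all dimensions. The logarithm in the radius comes from the theory of influences. The guarantee uses the method of Kahn, Kalai and Linial \cite{KKL}, and the matching examples are built on the tribes function of Ben-Or and Linial \cite{BL}.

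All our examples are smooth and satisfy the two conditions of \cite{AHT}. These conditions therefore improve neither the order of the radius nor the constant $R(\eps)$. Without a bound on the density they allow an arbitrarily large variance ratio, even for $d=2$. Thus \cite[Theorem~3.3]{AHT} does not hold for all monotone integrands; Remark~\ref{gap} locates the gap in its proof.

The second section collects a formula for the limit variance and some classical inequalities. The third section contains the main results. In the last section we interpret the examples as option payoffs, and we prove \eqref{goal} for monotone integrands of bounded variation under the FGM model used in the experiments of \cite{AHT}.

\section{Preliminaries}
Throughout, $d\ge2$ and $\log$ is the natural logarithm. Integrals without a specified measure, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|=\|\cdot\|_2$ refer to Lebesgue measure. \emph{Increasing} means non-decreasing in each argument, and \emph{smooth} means $C^\infty$ on the closed cube. We write $u^{-j}$ for the vector $u$ without its $j$-th component. Let $\mathcal M_d$ be the class of increasing, right-continuous functions on $[0,1]^d$ of bounded variation in the sense of Hardy and Krause. It contains all smooth increasing functions.

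\subsection{The limit variance of LHSD}
Let $U_1,\dots,U_n$ be independent with distribution $C$, and let $r_i^j$ be the rank of $U_i^j$ among $U_1^j,\dots,U_n^j$. The LHSD points are given by $V_i^j=(r_i^j-1+\eta_i^j)/n$ with offsets $\eta_i^j\in[0,1]$, and the estimator is $\frac1n\sum_i f(V_i)$.

For $f\in\mathcal M_d$ we denote the non-negative Stieltjes measure $f(du^j,u^{-j})\,du^{-j}$ by $\partial_jf\,du$. If $C$ has a continuous density $c$, we define increasing functions $g_j$ and $m_j$ on $[0,1]$, each with integral zero, by
\begin{equation}\label{gdef}
g_j(t)-g_j(0)=\int_{\{0<u^j\le t\}}c\,\partial_jf\,du,\qquad
m_j(t)-m_j(0)=\int_{\{0<u^j\le t\}}\partial_jf\,du.
\end{equation}
Thus $m_j(t)=\int f(t,u^{-j})\,du^{-j}-\int f$ is the $j$-th \emph{main effect} of $f$ under independence. Put $g(u)=\sum_jg_j(u^j)$ and $m(u)=\sum_jm_j(u^j)$. Both sums are orthogonal. The following form of \cite[Theorem~3.2]{AHT} is of a type familiar from the theory of rank statistics \cite{RSZ}.

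\begin{proposition}\label{clt}
If $C$ has a continuous density and $f\in\mathcal M_d$, then $n^{-1/2}\sum_i(f(V_i)-\E f(U))$ converges in distribution to $N(0,\sL)$, where $\sL=\Var(f(U)-g(U))$.
\end{proposition}
\begin{proof}
By \cite[Theorem~3]{AD}, $f(u)=\int\mathbf 1_{\{u\ge s\}}\,d\nu(s)$ for a finite signed measure $\nu$. The average $\frac1n\sum_i\mathbf 1_{\{V_i\ge s\}}$ differs by at most $d/n$ from the empirical copula of the vectors $\mathbf 1-U_i$ at $\mathbf 1-s$. Their copula has continuous partial derivatives, so the empirical copula process converges weakly in the supremum norm \cite{segers}. As a field indexed by $s$, the limit is centred, continuous and Gaussian, with the covariances of the variables
\[
\mathbf 1_{\{U\ge s\}}-\sum_{j=1}^d\mathbf 1_{\{U^j\ge s^j\}}\int_{\{u^{-j}\ge s^{-j}\}}c(s^j,u^{-j})\,du^{-j}.
\]
The $\nu$-integral of this expression is $f(U)-g(U)$ up to a constant. The continuous mapping theorem completes the proof.
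\end{proof}

Since $\sM=\Var f(U)$ and $\int gc=0$, we obtain
\begin{equation}\label{gain}
\sM-\sL=2\int fgc-\int g^2c.
\end{equation}

\begin{lemma}\label{compare}
If $f\in\mathcal M_d$ and $|c-1|\le\eps\le1$, then $(1+\eps)\langle f,g\rangle\ge\|g\|^2$ and $\|g\|\ge(1-\eps)\|m\|$.
\end{lemma}
\begin{proof}
By \eqref{gdef}, the functions $(1+\eps)m_j-g_j$ and $g_j-(1-\eps)m_j$ are increasing. Two increasing functions on $[0,1]$ with integral zero have a non-negative inner product. Hence $\langle(1+\eps)m-g,g\rangle\ge0$ and $\langle g-(1-\eps)m,m\rangle\ge0$. It remains to use $\langle f,g\rangle=\langle m,g\rangle\le\|m\|\|g\|$.
\end{proof}

\subsection{Inequalities for product measures}
Harris' inequality \cite{harris} says that two bounded increasing functions are non-negatively correlated under Lebesgue measure on $[0,1]^d$. Next, let $\phi=\sum_S\widehat\phi(S)\prod_{i\in S}x_i$ be the Walsh expansion of a bounded function of independent uniform signs $x_i$. The hypercontractive inequality of Bonami and the logarithmic Sobolev inequality of Gross state that
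\begin{align}
\sum_S3^{-|S|}\widehat\phi(S)^2&\le\bigl(\E|\phi|^{4/3}\bigr)^{3/2},\label{bonami}\\
\E[\phi^2\log\phi^2]-\E[\phi^2]\log\E[\phi^2]&\le2\sum_S|S|\,\widehat\phi(S)^2,\label{gross}
\end{align}
see \cite[Chapters 9 and 10]{OD}. Both extend to countably many signs by conditioning on finitely many and passing to the limit.

\subsection{The dependence conditions}
Let $C_{i,j}(t,u^i)=\Prob(U^j\le t,\,U^i\le u^i)$. The conditions of \cite[Theorem~3.3]{AHT} are
\begin{equation}\label{cond}
\partial_jC(u)\le\frac{C(u)}{u^j},\qquad
\sum_{i\ne j}\frac{C_{i,j}(t,u^i)}{u^i}\le(d-2)t+\frac{C(u^j\wedge t,\,u^{-j})}{C(u)}
\end{equation}
for all $j$, $t\in[0,1]$ and $u\in(0,1]^d$. The statement in \cite{AHT} has the denominator $u^j$ in the sum. This is a misprint: no copula satisfies that version as $u^j\to0$, and the proof and both examples there use $u^i$. The theorem also assumes $f\le0$. This can be arranged by subtracting a constant, which changes neither variance.

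\begin{definition}
A copula $C$ is \emph{admissible} if it has a smooth density, $C(u)/(u^1\cdots u^d)$ is non-increasing in each argument on $(0,1]^d$, and, when $d\ge3$, its components are pairwise independent.
\end{definition}

\begin{lemma}\label{adm}
Every admissible copula satisfies \eqref{cond}.
\end{lemma}
\begin{proof}
The first condition says that $C(u)/u^j$ is non-increasing in $u^j$, which is assumed. It implies that the last quotient in \eqref{cond} is at least $(u^j\wedge t)/u^j\ge t$. For $d\ge3$ the sum equals $(d-1)t$, so the second condition holds. For $d=2$ the last quotient is $1$ if $t\ge u^j$, and otherwise it is $C_{i,j}(t,u^i)/C(u)$ with $C(u)\le u^i$. In both cases it is at least $C_{i,j}(t,u^i)/u^i$.
\end{proof}

Admissible copulas form a convex set. It contains the FGM copula $\prod_ju^j\,\bigl(1+\alpha\prod_j(1-u^j)\bigr)$ for $0\le\alpha\le1$, whose density is $1+\alpha\prod_j(1-2u^j)$.

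\section{Variance reduction and its limits}
In this section we first prove a guarantee near independence. We then develop two constructions and use them to show how far it can be extended.

\begin{definition}
For $0<\chi\le\eps\le1$, let $\mathcal C_d(\eps,\chi)$ be the set of $d$-dimensional copulas with a continuous density satisfying $|c-1|\le\eps$ and $\|c-1\|\le\chi$. The number $\tau$ is given by \eqref{tau}.
\end{definition}

For $\chi=\eps$ the second bound follows from the first. The guarantee rests on the fact that the main effects of an increasing function cannot all be small. The passage to binary digits in the next proof is taken from \cite{BKKKL}, and the estimate for a single level set is that of \cite{KKL}. An additional argument is needed to combine the levels. For a different real-valued version of the Kahn--Kalai--Linial theorem, see \cite{YP}.

\begin{proposition}\label{main-effects}
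Let $f\in\mathcal M_d$, $h_t=\mathbf 1_{\{f>t\}}$ and $p_t=\min(\int h_t,\,1-\int h_t)$. For $0<\rho\le1$,
\[
\int_{\mathbb R}\min(p_t,\rho)\,dt\le\frac{400\sqrt d}{\log(d/\rho)}\,\|m\|.
\]
\end{proposition}
\begin{proof}
For $i=(j,k)$ let $x_i$ be $1$ or $-1$ according as the $k$-th binary digit of $u^j$ is $1$ or $0$. Each $h_t$ is an increasing function of these signs. Put $b_i(t)=\langle h_t,x_i\rangle\ge0$ and $B(t)=\sum_ib_i(t)$. Let $a_1\le\dots\le a_{2^k}$ be the integrals of $m_j$ over the dyadic intervals of length $2^{-k}$. Then
\begin{equation}\label{digit}
\int b_i(t)\,dt=\langle f,x_i\rangle=\sum_l(a_{2l}-a_{2l-1})\le a_{2^k}-a_1\le2^{(1-k)/2}\|m_j\|.
\end{equation}
Summation over $k$ and $j$ gives
\begin{equation}\label{total}
\int B(t)\,dt\le4\sqrt d\,\|m\|.
\end{equation}
The discrete derivative $D_ih_t=\frac12(h_t|_{x_i=1}-h_t|_{x_i=-1})$ equals $1/2$ with probability $2b_i(t)$ and vanishes otherwise. Hence $\sum_S|S|\,\widehat h_t(S)^2=\sum_i\|D_ih_t\|^2=B(t)/2$.

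Suppose first that $\rho\le d^{-2}$. Then $\rho\le1/4$, so $\min(p,\rho)\log(1/\rho)\le p\log(1/p)$ for $0\le p\le1/2$. Applying \eqref{gross} to $h_t$ or $1-h_t$ yields $p_t\log(1/p_t)\le B(t)$. Since $\log(d/\rho)\le\frac32\log(1/\rho)$, the claim follows from \eqref{total}.

If $\rho>d^{-2}$, then $\log(d/\rho)\le3\log d$, and it suffices to prove
\begin{equation}\label{L1}
\int p_t\,dt\le\frac{131\sqrt d}{\log d}\,\|m\|.
\end{equation}
Put $\eta=d^{-1/6}$ and define $L$ by $3^L=d^{1/24}$. Call $t$ \emph{good} if $b_i(t)\le\eta$ for all $i$, and \emph{bad} otherwise. By \eqref{bonami} for $D_ih_t$,
\[
\sum_{S\ni i}3^{1-|S|}\,\widehat h_t(S)^2\le b_i(t)^{3/2}/\sqrt2.
\]
For good $t$ we sum over $i$ and obtain
\[
\frac{p_t}2\le\sum_{|S|>L}\widehat h_t(S)^2+\sum_{1\le|S|\le L}\widehat h_t(S)^2
\le\frac{B(t)}{2L}+\frac{3^L\sqrt\eta}4\,B(t).
\]
Since $d^{-a}\le1/(ea\log d)$ for $a>0$, this gives $p_t\le31B(t)/\log d$. By \eqref{total}, the good levels contribute at most $124\sqrt d\,\|m\|/\log d$ to \eqref{L1}.

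Now divide $[0,1]$ into at most $3/\eta$ intervals of length at most $\eta/2$, and classify the bad levels by the interval which contains $\int h_t$. The level sets are nested. For $s$ and $t$ in one class we therefore have
\[
|b_i(s)-b_i(t)|\le\int|h_s-h_t|=\Bigl|\int h_s-\int h_t\Bigr|\le\eta/2.
\]
Thus each non-empty class has an index $i$ with $b_i>\eta/2$ on the whole class. By \eqref{digit} the class has measure at most $2\|m\|/\eta$. As $p_t\le1/2$, the bad levels contribute at most $3d^{1/3}\|m\|\le7\sqrt d\,\|m\|/\log d$. This proves \eqref{L1}.
\end{proof}

\begin{theorem}\label{positive}
Let $\eps<1/3$ and $\tau\le(1-3\eps)/2500$. Then for all $C\in\mathcal C_d(\eps,\chi)$ and $f\in\mathcal M_d$,
\[
\sL\le\sM-\frac{1-3\eps}9\,\|m\|^2.
\]
\end{theorem}
\begin{proof}
Put $\rho=\chi/\eps$. We claim that every level satisfies
\begin{equation}\label{level}
\int h_tgc\ge(1-\eps)\langle h_t,g\rangle-\eps\min(p_t,\rho)\,\|g\|.
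\end{equation}
The negative part $g^-$ is non-increasing, and $\int g^-\le\|g\|/2$. If $\int h_t=p_t$, Harris' inequality gives
\[
\int h_tgc\ge(1-\eps)\langle h_t,g\rangle-2\eps\int h_tg^-\ge(1-\eps)\langle h_t,g\rangle-\eps p_t\|g\|.
\]
If $\int h_t=1-p_t$, we get the same bound by applying this argument to $1-h_t$ and $-g$, because $\int g=\int gc=0$. Furthermore $\int h_tgc\ge\langle h_t,g\rangle-\chi\|g\|$ by the Cauchy--Schwarz inequality, and $\langle h_t,g\rangle\ge0$. This proves \eqref{level}.

We integrate \eqref{level} over $t$. Proposition~\ref{main-effects} and Lemma~\ref{compare} yield
\[
\int fgc\ge(1-\eps)\langle f,g\rangle-400\tau\|m\|\|g\|\ge\Bigl(\frac{1-\eps}{1+\eps}-600\tau\Bigr)\|g\|^2.
\]
The marginals of $c$ are uniform, and the products $g_i(u^i)g_j(u^j)$ with $i<j$ are orthogonal. Hence
\[
\int g^2c=\|g\|^2+2\int(c-1)\sum_{i<j}g_i(u^i)g_j(u^j)\le(1+\sqrt2\chi)\|g\|^2.
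\]
Finally $\chi\le\tau$, because $\rho\log(d/\rho)\le\log d+1/e\le\sqrt d$. By \eqref{gain},
\[
\sM-\sL\ge\Bigl(\frac{1-3\eps}{1+\eps}-1202\tau\Bigr)\|g\|^2\ge\frac{1-3\eps}4\,\|g\|^2,
\]
and $\|g\|\ge\frac23\|m\|$.
\end{proof}

We turn to the examples. Formula \eqref{gdef} sees the density only where $f$ increases. Our first construction concentrates the increase of $f$ in thin layers, and raises the density in these layers by a rapidly oscillating perturbation of $C$.

\begin{lemma}\label{layers}
Let $C$ be admissible with $\beta_0\le c\le\beta$, where $0\le\beta_0<1<\beta$, and let $f$ be smooth and increasing. There are admissible copulas $C_k$ and smooth increasing functions $f_k$ such that $\beta_0\le c_k\le\beta$, $\|c_k-c\|\to0$ and
\[
\sM(C_k,f_k)\to\Var_C(f),\qquad\sL(C_k,f_k)\to\Var_C(f-\beta m).
\]
\end{lemma}
\begin{proof}
Mix $C$ with a small proportion of an FGM copula with $0<\alpha<\min(1-\beta_0,\beta-1)$, and add a small positive multiple of $\sum_ju^j$ to $f$. This changes $c$, $f$ and $m$ uniformly by as little as we wish. We may therefore assume that $\beta_0<c<\beta$ and $\partial_jf>0$ on the closed cube, and that all first partial derivatives of $C(u)/\prod_ju^j$ are negative on the open cube.

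Take $0<\delta<1$ so small that $c-\delta\beta>\beta_0$. Choose a smooth function $\zeta$ with compact support in $(0,1)^d$ such that $0\le\zeta<\beta-c$ and $\int(\beta-c-\zeta)\le\delta$. Choose a smooth $1$-periodic function $P$ with mean zero such that $-\delta\le P\le1$ and $P=1$ on some open interval $J$. Let $Q$ be a periodic function with $Q^{(d)}=P$. Let $\Lambda$ be a primitive of a smooth, non-negative, $1$-periodic function with mean one and support in $J+\mathbb Z$. For large $L$ put
\[
C_L=C+\frac{\zeta\,Q(Lf)}{L^d\prod_j\partial_jf},\qquad f_L=\frac{\Lambda(Lf)}L.
\]
Then, uniformly on the cube,
\[
c_L:=\partial_1\cdots\partial_dC_L=c+\zeta P(Lf)+O(1/L),
\]
so $\beta_0\le c_L\le\beta$ for large $L$. The difference $C_L-C$ is supported in a fixed compact subset of the open cube. Hence $C_L$ is a copula with the same lower-dimensional marginals as $C$. Moreover $C_L-C$ and its first derivatives are $O(L^{1-d})$, so $C_L$ is admissible for large $L$.

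The function $f_L$ is increasing and tends uniformly to $f$. Since $P\Lambda'=\Lambda'$,
\[
c_L\,\partial_jf_L=(c+\zeta)\,\Lambda'(Lf)\,\partial_jf+O(1/L).
\]
The image of Lebesgue measure under $f$ is absolutely continuous. By the Riemann--Lebesgue lemma, any continuous periodic function of $Lf$ therefore converges weakly to its mean over a period. Thus the functions in \eqref{gdef} satisfy
\[
g_{j,L}(t)-g_{j,L}(0)\longrightarrow\int_{\{u^j\le t\}}(c+\zeta)\,\partial_jf\,du
\]
boundedly, and the limit differs from $\beta(m_j(t)-m_j(0))$ by at most $\delta\max\partial_jf$. In the same way, $\limsup_L\|c_L-c\|^2\le\beta^2\int_0^1P^2\le2\beta^2\delta$.

Let $\delta\to0$, taking $L$ large enough for each $\delta$. We obtain a sequence with $c_k\to c$ and $g_k\to\beta m$ in $L^2$, where $g_k$ is the function $g$ of the pair $(C_k,f_k)$, and with $f_k\to f$ uniformly. The densities are uniformly bounded, so the claim follows from Proposition~\ref{clt}.
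\end{proof}

The second construction starts from functions on $\{0,1\}^{d-1}$. We identify each such function with its multilinear extension to $[0,1]^{d-1}$. Its value at $\pi$ is then its expectation under independent bits with success probabilities $\pi_j$. Let $o=(\frac12,\dots,\frac12)$, and let $X$ be uniform on $\{0,1\}^{d-1}$.

\begin{lemma}\label{boolean}
Let $h$ be increasing, and let $\psi$ satisfy $|\psi|\le1$ and
\begin{equation}\label{psi}
\psi(o)=0,\qquad\nabla\psi(o)=0,\qquad\partial_j\psi\le0\ \text{ on }[0,\tfrac12]^{d-1}\text{ for all }j.
\end{equation}
Put $\gamma=\E[h(X)\psi(X)]$ and $W=\frac14|\nabla h(o)|^2$. For $0<\eps\le1$ and $s\ge0$ there is a sequence of pairs $(C,f)$, with $C$ admissible and $f$ smooth and increasing, such that $|c-1|\le\eps$, $\|c-1\|^2\le\eps^2\E[\psi(X)^2]$ and $g=m$. Along this sequence, for every real $\beta$,
\begin{equation}\label{V}
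\Var_C(f-\beta m)\to v(\beta):=\Var h(X)-\beta(2-\beta)W+(1-\beta)^2s^2-2(1-\beta)s\eps\gamma.
\end{equation}
In particular, $\sM\to v(0)$ and $\sL\to v(1)$.
\end{lemma}
\begin{proof}
Let $\varphi:[0,1]\to[0,1]$ be smooth and increasing with integral $1/2$. Put $y=2\varphi-1$ and
\[
c(u)=1-\eps\,y(u^d)\,\psi\bigl(\varphi(u^1),\dots,\varphi(u^{d-1})\bigr),\qquad
f(u)=h\bigl(\varphi(u^1),\dots,\varphi(u^{d-1})\bigr)+s\,y(u^d).
\]
Clearly $|c-1|\le\eps$, and Jensen's inequality gives the bound on $\|c-1\|$. We have $\int c\,du^d=1$. Also, $\psi$ vanishes on the axis-parallel lines through $o$. Hence all two-dimensional marginals are uniform. With $\bar\varphi(t)=t^{-1}\int_0^t\varphi$, which is increasing with values in $[0,\frac12]$,
\[
\frac{C(u)}{u^1\cdots u^d}=1+\eps\,\bigl(1-2\bar\varphi(u^d)\bigr)\,\psi\bigl(\bar\varphi(u^1),\dots,\bar\varphi(u^{d-1})\bigr).
\]
By \eqref{psi} both factors after $\eps$ are non-negative and non-increasing. Thus $C$ is admissible.

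For $j<d$ the derivative $\partial_jf$ does not depend on $u^d$, while $\partial_df$ depends only on $u^d$. It follows from \eqref{gdef} that
\[
g=m=s\,y(u^d)+\sum_{j<d}\partial_jh(o)\bigl(\varphi(u^j)-\tfrac12\bigr).
\]
Let $\varphi$ tend to $\mathbf 1_{(1/2,1]}$ almost everywhere. By bounded convergence, the variance in \eqref{V} tends to that of $h(X)-\beta l(X)+(1-\beta)sY$. Here $l(X)=\sum_j\partial_jh(o)(X_j-\frac12)$, and $Y$ is a uniform sign with $\E[Y\mid X]=-\eps\psi(X)$. Finally, $\Var l=\Cov(h,l)=W$, $\Cov(l,Y)=0$ and $\Cov(h,Y)=-\eps\gamma$.
\end{proof}

For $\gamma>0$ and $s=\eps\gamma$ we get $v(1)-v(0)=\eps^2\gamma^2-W$. So we need a function $h$ with small $W$ which correlates with a bounded solution of \eqref{psi}.

Let $w\ge3$ and $M,T\ge1$ be integers with $Mw\le d-1$. Form $M$ disjoint \emph{tribes} of $w$ coordinates each, and ignore the remaining coordinates. Call a tribe \emph{complete} if it contains no zero. Let $h$ indicate that some tribe is complete, and put $p=\E h(X)=1-(1-2^{-w})^M$. Let $N$ count the tribes with exactly one zero. Put $\theta=w/(2^w-1)$, let $N'$ be binomial with parameters $M-1$ and $\theta$, and define
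\begin{equation}\label{H}
a=(w-1)\Prob(N'<T)-\E\min(N'+1,T),\qquad H=(1-h)\bigl(a+\min(N,T)\bigr).
\end{equation}

\begin{lemma}\label{tribes}
Suppose that $a\ge0$ and $H\le2\E H(X)$. Then $h$ and $\psi=1-H/\E H(X)$ satisfy the assumptions of Lemma~\ref{boolean}, with $\gamma=p$ and $W\le p^2w/M$.
\end{lemma}
\begin{proof}
We have $\E H(X)>0$, $|\psi|\le1$ and $\psi(o)=0$. Since $\psi=1$ on $\{h=1\}$, we get $\gamma=p$. With $q=2^{-w}$ we have $W=Mwq^2(1-q)^{2M-2}$ and $p\ge Mq(1-q)^{M-1}$, which gives the bound on $W$. It remains to show that $\partial_jH(\pi)\ge0$ for $\pi\in[0,\frac12]^{d-1}$, with equality at $o$.

Fix a coordinate $j$ in some tribe. Under $\pi$, let $P_r$ be the probability that exactly $r$ of the other members of this tribe are zero. Let $P_*$ be the probability that no other tribe is complete. Conditionally on that event, let $N_\pi$ count the other tribes with exactly one zero. Comparing the two values of the $j$-th bit gives
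\begin{equation}\label{derivative}
\partial_jH(\pi)=P_*\Bigl(P_1\Prob(N_\pi<T)-P_0\,\E\bigl[a+\min(N_\pi+1,T)\bigr]\Bigr).
\end{equation}
Since all $\pi_i\le1/2$, changing a one into a zero does not decrease the probability of a configuration. Hence $P_1\ge(w-1)P_0$. By averaging over such changes, the number $Z$ of zeros in any tribe satisfies $\Prob(Z=r)/\binom wr\ge\Prob(Z=1)/w$ for $r\ge1$. Summing over $r$ shows that $\Prob(Z=1\mid Z\ge1)\le\theta$. The tribes remain independent under the conditioning, so $N_\pi$ is stochastically dominated by $N'$. The right-hand side of \eqref{derivative} is therefore at least
\[
P_*P_0\bigl((w-1)\Prob(N'<T)-a-\E\min(N'+1,T)\bigr)=0.
\]
At $\pi=o$ all these inequalities are equalities.
\end{proof}

\begin{theorem}\label{negative}
Let $0<\chi\le\eps\le1$, and assume that
\[
\text{(i) }\ \tau\ge6,\qquad\text{or}\qquad\text{(ii) }\ \eps>1/3\ \text{ and }\ d\ge3.
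\]
Then there are an admissible $C\in\mathcal C_d(\eps,\chi)$ and a smooth increasing $f$ with $\sL>\sM$.
\end{theorem}
\begin{proof}
(i) Put $\rho=\chi/\eps$ and $\ell=\log(d/\rho)$, so that $\eps^2d\ge36\ell^2$. In particular $\sqrt d\ge6\log d$, which forces $d>100$ and $\ell>4$. Choose
\[
w=\lceil\log_2(8d/\rho^2)\rceil,\qquad M=\lfloor(d-1)/w\rfloor,\qquad T=1.
\]
Then $5\le w\le4+3\ell\le4\ell$ and $M\ge d/(2w)$. Put $\delta=2d\,2^{-w}$, so that $\delta\le\rho^2/4\le1/4$. As $M\theta\le\delta$, we have $a=(w-1)\Prob(N'=0)-1\ge2$.

The event $A$ that some tribe has at most one zero has probability at most $M(w+1)2^{-w}\le\delta$. Outside $A$ we have $H=a$, and everywhere $0\le H\le3a/2$. Hence $|\E H(X)-a|\le\delta a$ and $H\le2\E H(X)$, so Lemma~\ref{tribes} applies. Outside $A$ we also get $|\psi|\le4\delta/3$. Thus $\E[\psi(X)^2]\le2\delta\le\rho^2$, and the copulas of Lemma~\ref{boolean} belong to $\mathcal C_d(\eps,\chi)$. With $s=\eps p$,
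\[
v(1)-v(0)=\eps^2p^2-W\ge p^2\Bigl(\eps^2-\frac{2w^2}d\Bigr)\ge p^2\Bigl(\eps^2-\frac{32\ell^2}d\Bigr)>0.
\]

(ii) Choose a smooth non-increasing function $\omega:[0,1]\to[-1,1]$ with integral zero and $\|\omega\|^3<\chi$, such that $\omega=-1$ on some interval $[1-r,1]$. The density
\[
c(u)=1+\eps\,\omega(u^1)\omega(u^2)\omega(u^3)
\]
defines an admissible copula, since $t^{-1}\int_0^t\omega$ is non-negative and non-increasing. Moreover $\|c-1\|<\chi$. Let $f(u)=F(u^1)F(u^2)F(u^3)$, where $F\not\equiv0$ is smooth, increasing and zero on $[0,1-r]$. We have $c=1-\eps$ wherever $f\ne0$, so $\int fmc=(1-\eps)\|m\|^2$. Pairwise independence gives $\int m^2c=\|m\|^2$. Therefore
\[
\Var_C\bigl(f-(1+\eps)m\bigr)-\Var_C(f)=(1+\eps)(3\eps-1)\|m\|^2>0.
\]
Lemma~\ref{layers} with $\beta_0=1-\eps$ and $\beta=1+\eps$ finishes the proof.
\end{proof}

\begin{corollary}
Let $\eps_d$ be the supremum of all $\eps\le1$ such that \eqref{goal} holds for every $f\in\mathcal M_d$ and every copula with a continuous density satisfying $|c-1|\le\eps$. Then
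\[
\frac1{3000}\,\frac{\log d}{\sqrt d}\le\eps_d\le6\,\frac{\log d}{\sqrt d}.
\]
For fixed $0<\eps<1/3$, the supremum of all $\chi$ such that \eqref{goal} holds on $\mathcal C_d(\eps,\chi)\times\mathcal M_d$ is $\exp(-\Theta(\sqrt d))$ as $d\to\infty$, with implied constants depending on $\eps$.
\end{corollary}
\begin{proof}
Take $\chi=\eps$ in Theorems~\ref{positive} and \ref{negative} for the first statement. For the second, solve the two conditions on $\tau$ for $\chi$.
\end{proof}

Next we determine how large the loss can be.

\begin{theorem}\label{loss}
Let $0<\eps<1$ and let $R(\eps)$ be as in \eqref{R}. If $C$ has a continuous density with $|c-1|\le\eps$ and $f\in\mathcal M_d$, then $\sL\le R(\eps)\,\sM$. The supremum of $\sL/\sM$ over admissible copulas with $|c-1|\le\eps$ and non-constant smooth increasing $f$ tends to $R(\eps)$ as $d\to\infty$.
\end{theorem}
\begin{proof}
We first note that
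\begin{equation}\label{Rmax}
R(\eps)=\sup_{t\ge0}\frac{1+2\eps^2t+\eps^2t^2}{1-2\eps t+t^2}.
\end{equation}
Indeed, $R\ge1$ bounds this quotient if and only if $(R-1)(R-\eps^2)\ge\eps^2(R+\eps)^2$. After division by $1+\eps$ this reads $(1-\eps)R^2-(1-\eps+2\eps^2)R+\eps^2(1-\eps)\ge0$. The polynomial is negative at $R=1$, and its larger root is $R(\eps)$.

For the upper bound we may assume $\int fc=0$. Put $k=(1+\eps)f-g$, so that $\langle k,g\rangle\ge0$ by Lemma~\ref{compare}. We follow the idea of Wielandt's inequality \cite[Section~7.4]{HJ}. For $t>0$,
\[
\int(k+tg)^2c\ge(1-\eps)\|k+tg\|^2\ge(1-\eps)\|k-tg\|^2\ge\frac{1-\eps}{1+\eps}\int(k-tg)^2c.
\]
Define $x,y\ge0$ by $x^2=\int k^2c$ and $y^2=\int g^2c$. The last display says $2t\int kgc\ge-\eps(x^2+t^2y^2)$, and optimising over $t$ gives $\int kgc\ge-\eps xy$. Consequently
\begin{align*}
(1+\eps)^2\sL&=\int(k-\eps g)^2c\le x^2+2\eps^2xy+\eps^2y^2,\\
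(1+\eps)^2\sM&=\int(k+g)^2c\ge x^2-2\eps xy+y^2.
\end{align*}
The upper bound follows from \eqref{Rmax}.

For sharpness fix $0<\mu<\log2$. In \eqref{H} take $M=\lfloor\mu2^w\rfloor$ and $T=\lceil\mu w+w^{2/3}\rceil$, where $w$ is the largest integer with $Mw\le d-1$. As $d\to\infty$ we have $w\to\infty$ and $p\to1-e^{-\mu}$. Given $h=0$, the variable $N$ is binomial with parameters $M$ and $\theta$. Both this distribution and that of $N'$ have mean $\mu w+o(1)$ and variance $O(w)$. By Chebyshev's inequality, $\Prob(N'<T)\to1$ and
\[
a=(1-\mu+o(1))\,w,\qquad H\le a+T=(1+o(1))\,w,\qquad\E H(X)=(e^{-\mu}+o(1))\,w.
\]
Since $e^\mu<2$, Lemma~\ref{tribes} applies for large $d$, and $W\le w/M\to0$.

Use Lemma~\ref{boolean} with $s=t/2$, and apply Lemma~\ref{layers} with $\beta_0=1-\eps$ and $\beta=1+\eps$ to each resulting pair. The supremum in dimension $d$ is then at least
\[
\frac{v(1+\eps)}{v(0)}=\frac{p(1-p)-(1-\eps^2)W+\eps^2pt+\eps^2t^2/4}{p(1-p)-\eps pt+t^2/4}.
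\]
Let $d\to\infty$ and then $\mu\uparrow\log2$, so that $p\to1/2$. The limit is the quotient in \eqref{Rmax}.
\end{proof}

For example, $R(\eps)=1+\eps^2+O(\eps^3)$ as $\eps\to0$, $R(1/2)=1+\sqrt3/2$, and $R(\eps)\sim2/(1-\eps)$ as $\eps\to1$. If the density may be large, no high dimension is needed for a large loss.

\begin{theorem}\label{unbounded}
Let $d\ge2$, $\beta>2$ and $0<\delta<1$. There are an admissible copula with $1-\delta\le c\le\beta$ and $\|c-1\|\le\delta$, and a smooth increasing function $f\le0$, such that
\[
\sL/\sM\ge(\beta-1)^2-\delta.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{layers} to the independence copula and $f=\sum_j(u^j-\frac12)$. Here $m=f$, so the ratios tend to $(\beta-1)^2$. Finally subtract a constant from the integrand.
\end{proof}

\begin{rem}\label{gap}
By Lemma~\ref{adm}, the conclusion of \cite[Theorem~3.3]{AHT} cannot be rescued by any constant factor. Its proof writes $\sL-\sM$ as a double Stieltjes integral with respect to a boundary modification $\widehat f$ of $f$, and shows that the kernel is non-positive. This gives \eqref{goal} when the measure $d\widehat f$ has constant sign, but monotonicity in each argument does not imply that property. The estimate of the kernel and the central limit theorem of \cite{AHT} are not affected.
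\end{rem}

\begin{rem}
The constants $2500$ and $6$ have not been optimised. We have not settled the endpoint $\eps=1/3$ or the best dependence on $1-3\eps$ in Theorem~\ref{positive}. All comparisons concern limit variances, with the sample size tending to infinity for fixed $C$ and $f$.
\end{rem}

\section{Application to option pricing}
The examples have a simple financial reading. For prices $X_j\in\{0,1\}$ and tribes $I_1,\dots,I_M$,
\[
h(X)=\Bigl(\max_k\sum_{j\in I_k}X_j-(w-1)\Bigr)^+
\]
is the payoff of a call on the best of $M$ baskets. The integrand of Lemma~\ref{boolean} is a smoothed portfolio of this option and a position in one further asset. That asset is independent of each single underlying, but it hedges the option. The MC estimator benefits from the hedge. LHSD removes the sampling fluctuations of the additional asset, and the hedge is lost with them.

The experiments of \cite{AHT} use eight independent blocks of ten coordinates, each with an FGM copula with $\alpha=1/2$. This model lies outside the range of Theorem~\ref{positive}, but its special form allows a direct argument.

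\begin{proposition}
Suppose the coordinates form independent blocks of size at least three, each having an FGM copula with a parameter in $[-\frac12,\frac12]$. Then $\sL\le\sM-\frac13\|g\|^2$ for every $f\in\mathcal M_d$.
\end{proposition}
\begin{proof}
By the product rule, $\int fc\,du^{-j}=g_j(u^j)+r_j(u^j)$ with $r_j'=\int f\,\partial_jc\,du^{-j}$. The coordinates are pairwise independent, so \eqref{gain} becomes
\[
\sM-\sL=\|g\|^2+2\sum_j\langle r_j,g_j\rangle.
\]
Fix $j$. Let $I$ be its block, with parameter $\alpha$, and let $k$ be the cyclic successor of $j$ in $I$. Write $z_i=1-2u^i$ and $c=(1+\alpha\prod_{i\in I}z_i)\,\widetilde c$, where $\widetilde c$ is the density of the other blocks. The function $G(u^j)=\int_{u^j}^1g_j$ satisfies $2|G(u^j)|\le(1-z_j^2)^{1/2}\|g_j\|$. Integration by parts, first in $u^j$ and then in $u^k$, gives
\[
|\langle r_j,g_j\rangle|=\Bigl|\int G(u^j)\,f\,\partial_jc\Bigr|
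\le|\alpha|\,\|g_j\|\int(1-z_j^2)^{1/2}\,\widetilde c\;u^k(1-u^k)\,\partial_kf\,du.
\]
Now $(1-\alpha^2)^{1/2}(1-z_j^2)^{1/2}\le1-|\alpha z_j|\le c/\widetilde c$. Also, $\int t(1-t)\,dg_k(t)=\int(2t-1)g_k(t)\,dt\le\|g_k\|/\sqrt3$. Hence
\[
|\langle r_j,g_j\rangle|\le\frac{|\alpha|}{\sqrt{3(1-\alpha^2)}}\,\|g_j\|\|g_k\|\le\frac13\,\|g_j\|\|g_k\|.
\]
The sum of these bounds over $j$ is at most $\frac13\|g\|^2$.
\end{proof}

Reflecting a coordinate only changes the sign of one parameter. The proposition therefore also gives \eqref{goal} for smooth integrands which increase in some arguments and decrease in the others. The Asian and lookback payoffs of \cite{AHT} have this kind of monotonicity. They are unbounded, however, so our results cover only smooth monotone approximations of them.

\small
\begin{thebibliography}{99}
\bibitem{AD} C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.} 167 (2015), 143--171.
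\bibitem{AHT} C. Aistleitner, M. Hofer and R. Tichy. A central limit theorem for Latin hypercube sampling with dependence and application to exotic basket option pricing. arXiv:1311.4698.
\bibitem{BL} M. Ben-Or and N. Linial. Collective coin flipping. In S. Micali (ed.), \emph{Randomness and Computation}, 1989, 91--115.
\bibitem{BKKKL} J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson and N. Linial. The influence of variables in product spaces. \emph{Israel J. Math.} 77 (1992), 55--64.
\bibitem{GMN} C. Genest, M. Mesfioui and J. G. Ne\v{s}lehov\'a. On the asymptotic covariance of the multivariate empirical copula process. \emph{Depend. Model.} 7 (2019), 279--291.
\bibitem{GS} C. Genest and J. Segers. On the covariance of the asymptotic empirical copula process. \emph{J. Multivariate Anal.} 101 (2010), 1837--1845.
\bibitem{harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.
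\bibitem{HJ} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}. 2nd edition, Cambridge University Press, 2013.
\bibitem{KKL} J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. \emph{Proc. 29th FOCS} (1988), 68--80.
\bibitem{mckay} M. D. McKay, R. J. Beckman and W. J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21 (1979), 239--245.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PS} N. Packham and W. M. Schmidt. Latin hypercube sampling with dependence and applications in finance. \emph{J. Comput. Finance} 13(3) (2010), 81--111.
\bibitem{RSZ} F. H. Ruymgaart, G. R. Shorack and W. R. van Zwet. Asymptotic normality of nonparametric tests for independence. \emph{Ann. Math. Statist.} 43 (1972), 1122--1135.
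\bibitem{segers} J. Segers. Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18 (2012), 764--782.
\bibitem{stein} M. Stein. Large sample properties of simulations using Latin hypercube sampling. \emph{Technometrics} 29 (1987), 143--151.
\bibitem{YP} A. J. Young and H. D. Pfister. On the maximal $L^1$ influence of real-valued boolean functions. arXiv:2406.10772.
\end{thebibliography}
\end{document}
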